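# Exponential scaling in bidirectional platoons: a short proof by cutting two links

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study stable platoons of identical linear vehicles with proportional nearest-neighbor asymmetry and at least one integrator in the open loop. Suppose that the nonzero Laplacian eigenvalues lie in a fixed positive interval, and that the single-vehicle loop closed with the smallest gain in this interval has a peak above one. Herman, Martinec, Hurák and Šebek showed that the H-infinity norm between any two followers is then at least the steady-state gain times a factor exponential in their distance. We give a short, self-contained proof under the same assumptions. Cutting the links at the two ends of the segment between the vehicles changes at most four matrix entries, and so changes one determinant by a bounded factor. This replaces the eigenvalue interlacing and the pole-zero matching of the original proof. It also gives a two-sided estimate of the frequency response.

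**Index Terms**—Vehicular platoon, string stability, asymmetric control, exponential scaling, low-rank perturbation.

## I. Introduction

In a platoon without communication, each vehicle reacts only to the distances it measures. A disturbance can therefore grow as it passes from one vehicle to the next. For predecessor following with fixed spacing and two integrators in the open loop, no linear controller prevents this [1].

Bidirectional control also uses the distance to the vehicle behind. Giving that measurement a smaller weight can keep the stability margin independent of the platoon size [2]. For double integrators, however, the response of the last vehicle to the leader then grows exponentially with the size [3]. Herman, Martinec, Hurák and Šebek extended this to general vehicle models with Laplacian eigenvalues bounded away from zero and a resonant single-vehicle loop [4]. For homogeneous coupling and two integrators, a related local instability was obtained from wave transfer functions [5].

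The main theorem of [6], its Theorem 2, extends [4] to an arbitrary input vehicle and an arbitrary output vehicle. The end-to-end transfer function of [4] is a cascade of single-vehicle closed loops. A general transfer function has additional zeros, whose number grows with the platoon. The proof in [6] controls them one at a time. It uses an interlacing theorem for totally nonnegative matrices, a five-part lemma on frequency responses, and a case-dependent matching of zeros to poles with two exceptions. We know of no other route to the general statement in the literature.

In this paper we prove that theorem without matching any zero to a pole (Sec. IV-A). We disconnect the segment between the two vehicles from the rest of the platoon. The determinant of the rest cancels all the additional zeros at once, and the disconnection costs only a bounded factor. The whole argument consists of Lemmas 1–3 and Appendix C. For completeness, we also give short proofs of the steady-state formula (Sec. III) and the string stability test (Sec. IV-B) of [6]. The main proof uses neither. Theorems are numbered as in the arXiv version of [6].

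The contribution is this reduction and the two-sided estimate it yields. The tools are old. The cofactor formula for a tridiagonal inverse is classical [7] and is equivalent to the product form in [6]. Reading an exponential rate from it is the idea behind the Thouless formula [8]. Cutting a link is a standard device for Jacobi matrices (see, e.g., [9, proof of Prop. 2]), and the resulting ratio is a Weinstein–Aronszajn determinant [10, Sec. IV.6]. The observation that amplification at one gain persists at all larger gains comes from [4]. No result of these papers is assumed below.

## II. Platoon model

We use the model of [6]. Vehicle $1$ is the leader and vehicles $2,\dots,N$ are the followers. All have the same real rational open loop $M(s)$, the product of the controller and the vehicle model. The position $y_i$ of a follower with external input $r_i$ obeys

$$
y_i=M(s)\big[(y_{i-1}-y_i)-\epsilon_i(y_i-y_{i+1})+r_i\big], \tag{1}
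$$

where $\epsilon_i\ge 0$ and $\epsilon_N=0$. The weights may vary along the platoon, vanish, or exceed one.

As in [6], the leader is excluded when norms are evaluated, so $y_1=0$. Its motion would enter (1) exactly as $r_2$ does. With $z=1/M(s)$, equation (1) becomes

$$
(zI+L_{\mathrm r})\,y=r. \tag{2}
$$

The reduced Laplacian $L_{\mathrm r}=[l_{ij}]_{i,j=2}^N$ is tridiagonal, with $l_{ii}=1+\epsilon_i$, $l_{i+1,i}=-1$ and $l_{i,i+1}=-\epsilon_i$. Its eigenvalues are those of the full Laplacian, apart from the zero eigenvalue of the leader.

The closed loop of a single vehicle with gain $\lambda$ is

$$
T_\lambda(s)=\frac{\lambda M(s)}{1+\lambda M(s)}=\frac{\lambda}{z+\lambda}. \tag{3}
$$

The following assumptions, taken from [6], hold throughout.

- **A1.** $M(s)$ contains at least one integrator, so $z=0$ at $s=0$.
- **A2.** The eigenvalues of $L_{\mathrm r}$ lie in $\Lambda=[\lambda_{\min},\lambda_{\max}]$, where $\lambda_{\min}>0$.
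- **A3.** $T_\lambda(s)$ is stable for every $\lambda\in\Lambda$ [6, Remark 2]. In particular, $-z\notin\Lambda$ when $s=\jmath\omega$.

The eigenvalues of a family of platoons are *uniformly bounded* if one interval $\Lambda$ serves for the whole family. We write $T_{\min}$ and $T_{\max}$ for (3) at the two ends of $\Lambda$.

### A. Properties of the Laplacian

For a matrix $X$ and an index set $J$, let $X_J$ be the principal submatrix on $J$. An empty determinant equals one. Let $A$ be the real symmetric tridiagonal matrix with

$$
a_{ii}=1+\epsilon_i,\qquad a_{i,i+1}=a_{i+1,i}=-\sqrt{\epsilon_i}.
$$

**Lemma 1.** *For every $J\subseteq\{2,\dots,N\}$,*

a) $\det(zI+A_J)=\det(zI+(L_{\mathrm r})_J)$,

b) *the eigenvalues of $A_J$ lie in $\Lambda$.*

*Proof:* A tridiagonal determinant depends only on the diagonal entries and on the products of opposite off-diagonal entries. These agree for the two matrices, which gives a). In particular, $A$ has its eigenvalues in $\Lambda$, so $x^TAx\in\Lambda$ for every real unit vector $x$. Taking $x$ supported on $J$ gives b). ∎

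### B. Transfer functions

For followers $C$ and $O$, let $T_{CO}(s)$ be the transfer function from $r_C$ to $y_O$, and let $\|T_{CO}\|_\infty=\sup_{\omega\ge0}|T_{CO}(\jmath\omega)|$. The graph distance is $d=|C-O|$. Let $P$ be the set of the $d+1$ vehicles from $C$ to $O$ inclusive, and let $Q$ be the set of the other followers. The path weight is

$$
w_{CO}=1\quad (C\le O),\qquad w_{CO}=\epsilon_O\cdots\epsilon_{C-1}\quad (C>O).
$$

**Lemma 2.** *For all followers $C$ and $O$,*

$$
T_{CO}(s)=w_{CO}\,\frac{\det(zI+A_Q)}{\det(zI+A)}. \tag{4}
$$

*Proof:* Put $H=zI+L_{\mathrm r}$. By (2) and Cramer's rule, $T_{CO}=(-1)^d\det H'/\det H$, where $H'$ is $H$ without row $C$ and column $O$. Since $H$ is tridiagonal, $H'$ is block triangular with three diagonal blocks, possibly empty. The outer two are the parts of $H_Q$ ahead of and behind $P$. The middle one is triangular of size $d$, with diagonal $-1,\dots,-1$ if $C<O$ and $-\epsilon_O,\dots,-\epsilon_{C-1}$ if $C>O$. Hence $\det H'=(-1)^dw_{CO}\det H_Q$. Now apply Lemma 1 a). ∎

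If $w_{CO}>0$, then $T_{CO}(0)>0$ by Lemma 1 b). If $w_{CO}=0$, the input does not reach vehicle $O$ and $T_{CO}$ vanishes identically.

## III. Steady-state gain

The bounds in the next section are relative to $T_{CO}(0)$. Its value, found in [6], can be written as a single sum. The proof is in Appendix A.

**Theorem 1.** *For all followers $C$ and $O$,*

$$
T_{CO}(0)=\sum_{i=2}^{\min(C,O)}\ \prod_{j=i}^{C-1}\epsilon_j, \tag{5}
$$

*where an empty product equals one.*

Thus $T_{CO}(0)$ is nondecreasing in $O$. For $O\ge C$ it is independent of $O$ and at least one.

## IV. Scaling of $\mathcal H_\infty$ norms

For a complex number $z$ with $-z\notin\Lambda$, define

$$
\kappa(z)=\frac{\max_{\lambda\in\Lambda}|z+\lambda|}{\min_{\lambda\in\Lambda}|z+\lambda|}\ \ge 1 .
$$

The next lemma, proved in Appendix B, bounds the cost of cutting two links. The bound does not involve the size of the matrices.

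**Lemma 3.** *Let $A$ and $B$ be real symmetric matrices with eigenvalues in $\Lambda$ and $\operatorname{rank}(B-A)\le4$. If $-z\notin\Lambda$, then*

$$
\kappa(z)^{-4}\le\left|\frac{\det(zI+B)}{\det(zI+A)}\right|\le\kappa(z)^{4}. \tag{6}
$$

### A. Exponential growth

We now state the main theorem of [6]. The proof is in Appendix C.

**Theorem 2.** *Assume A1–A3 and $\|T_{\min}\|_\infty>1$. There are constants $\zeta>1$ and $0<\xi\le1$, determined by $\lambda_{\min}$, $\lambda_{\max}$ and $M(s)$ alone, such that for every $N$ and all followers $C$ and $O$,*

$$
\|T_{CO}\|_\infty\ \ge\ \xi^2\,\zeta^{\,d+1}\,T_{CO}(0). \tag{7}
$$

*In particular, $\|T_{CO}\|_\infty>\xi^2\zeta^{d}\,T_{CO}(0)$ unless $T_{CO}$ vanishes identically.*

The last inequality is the form given in [6]. The exception is implicit there, since both sides are zero when $w_{CO}=0$. For any frequency $\omega_0$ with $|T_{\min}(\jmath\omega_0)|>1$ and $z_0=1/M(\jmath\omega_0)$, one can take

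$$
\zeta=\min_{\lambda\in\Lambda}|T_\lambda(\jmath\omega_0)|,\qquad \xi=\big(\kappa(0)\,\kappa(z_0)\big)^{-2}. \tag{8}
$$

This rate $\zeta$ is the same as in [6].

Two integrators force the peak required by the theorem, as is known from [1]. We include a direct argument.

**Corollary 1.** *Assume A1–A3 and let $M(s)$ have $\eta\ge2$ integrators. Then (7) holds, and $\|T_{CO}\|_\infty\ge\xi^2\zeta^{d+1}$ for $O\ge C$.*

*Proof:* Near the origin, $T_{\min}(s)=1+cs^\eta+o(|s|^\eta)$ with $c\ne0$. Since $\eta\ge2$, we have $\operatorname{Re}(cs^\eta)>0$ along some ray from the origin into the open right half-plane. So $|T_{\min}|>1$ at a point of that half-plane. Stability and the maximum modulus principle give $\|T_{\min}\|_\infty>1$. Now apply Theorems 1 and 2. ∎

The proof of Theorem 2 also determines the norm up to a constant factor.

**Corollary 2.** *Assume A1–A3 and let $M(s)$ be strictly proper. Let $\mu_0,\dots,\mu_d$ be the eigenvalues of $A_P$ and put $F=T_{\mu_0}\cdots T_{\mu_d}$. There is a constant $K$, depending only on $\Lambda$ and $M(s)$, such that*

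$$
K^{-1}\,T_{CO}(0)\,|F(\jmath\omega)|\ \le\ |T_{CO}(\jmath\omega)|\ \le\ K\,T_{CO}(0)\,|F(\jmath\omega)|
$$

*for all $\omega$. The same inequalities hold for the $\mathcal H_\infty$ norms.*

*Proof:* With $\kappa(\infty)=1$, the function $\omega\mapsto\kappa(1/M(\jmath\omega))$ is continuous by A3 and tends to one as $\omega\to\infty$. It therefore has a finite supremum $\bar\kappa$. Identity (10) of Appendix C and Lemma 3 give the claim with $K=(\kappa(0)\bar\kappa)^4$. Frequencies with $M(\jmath\omega)=0$ follow by continuity. ∎

Hence the vehicles outside the segment, however many, change the normalized magnitude response by at most a fixed factor.

### B. String stability

Bidirectional string stability requires that a signal not be amplified in any step away from the input vehicle. The following test is from [6]. The proof is in Appendix D.

**Theorem 3.** *Assume A1–A3 and $\|T_{\max}\|_\infty=1$. Then $\|T_{CO}\|_\infty=T_{CO}(0)$ for all followers $C$ and $O$. Moreover,*

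$$
\left\|\frac{T_{CO}}{T_{C,O-1}}\right\|_\infty\le1\quad(O>C),\qquad
\left\|\frac{T_{C,O-1}}{T_{CO}}\right\|_\infty\le1\quad(3\le O\le C,\ w_{CO}>0).
$$

The definition in the arXiv version of [6] lists the case $O=C$ under the first inequality. It belongs under the second, because (5) gives $T_{CC}(0)=T_{C,C-1}(0)+1$.

## V. Conclusion

Under A1–A3, a transfer function between two followers at distance $d$ is the product of its steady-state gain, a cascade of $d+1$ single-vehicle loops, and a correction. The correction comes from cutting at most two links, so at each frequency it is bounded above and below independently of the platoon. If $\|T_{\min}\|_\infty>1$, all loops in the cascade amplify at a common frequency. This gives the exponential scaling theorem of [6] without interlacing or pole-zero matching.

## Appendix A

*Proof of Theorem 1:* By A1 and (2), $T_{CO}(0)=y_O$, where $L_{\mathrm r}y=r$, $r_C=1$, and all other $r_i$ are zero. Put $\delta_i=y_i-y_{i-1}$, with $y_1=0$. The equations read $\delta_N=r_N$ and $\delta_i=\epsilon_i\delta_{i+1}+r_i$ for $i<N$. Solving from the rear gives $\delta_i=0$ for $i>C$ and $\delta_i=\prod_{j=i}^{C-1}\epsilon_j$ for $i\le C$. Summing over $2\le i\le O$ gives (5). ∎

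## Appendix B

*Proof of Lemma 3:* Let

$$
X=(zI+A)^{-1}(zI+B)=I+(zI+A)^{-1}(B-A).
$$

Since $X-I$ has rank at most four, at most four eigenvalues of $X$, counted with algebraic multiplicity, differ from one. Both $A$ and $B$ are orthogonally diagonalizable, so in the spectral norm

$$
\|X\|\le\|(zI+A)^{-1}\|\,\|zI+B\|\le\kappa(z).
$$

No eigenvalue of $X$ exceeds $\|X\|$ in modulus, hence $|\det X|\le\kappa(z)^4$. Exchanging $A$ and $B$ gives the lower bound. ∎

## Appendix C

*Proof of Theorem 2:* Obtain $B$ from $A$ by setting to zero the entries that link $P$ with $Q$. As $P$ is an interval, at most four entries change, so $\operatorname{rank}(B-A)\le4$. Up to the order of the indices, $B=\operatorname{diag}(A_P,A_Q)$, so its eigenvalues lie in $\Lambda$ by Lemma 1 b). Thus Lemma 3 applies to

$$
D(z)=\frac{\det(zI+B)}{\det(zI+A)}=\frac{\det(zI+A_P)\,\det(zI+A_Q)}{\det(zI+A)}. \tag{9}
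$$

Let $\mu_0,\dots,\mu_d\in\Lambda$ be the eigenvalues of $A_P$. By (4) and (9), $T_{CO}(s)=w_{CO}D(z)/\prod_k(z+\mu_k)$. Comparing with the value at $s=0$, where $z=0$, we get

$$
T_{CO}(s)=T_{CO}(0)\;\frac{D(z)}{D(0)}\;\prod_{k=0}^{d}T_{\mu_k}(s). \tag{10}
$$

Now choose $\omega_0$ with $|T_{\min}(\jmath\omega_0)|>1$. Then $z_0=1/M(\jmath\omega_0)$ is finite, and $-z_0\notin\Lambda$ by A3. By (3),

$$
|T_\lambda(s)|>1\iff |z|^2+2\lambda\operatorname{Re}z<0. \tag{11}
$$

At $z_0$ this holds for $\lambda=\lambda_{\min}$. Hence $\operatorname{Re}z_0<0$, and it holds for every $\lambda\in\Lambda$. Since $\Lambda$ is compact, the number $\zeta$ in (8) exceeds one.

Evaluate (10) at $s=\jmath\omega_0$. Each of the $d+1$ closed loops has modulus at least $\zeta$. Lemma 3 gives $|D(z_0)/D(0)|\ge\kappa(z_0)^{-4}\kappa(0)^{-4}=\xi^2$. This proves (7). If $T_{CO}\not\equiv0$, then $T_{CO}(0)>0$, and the strict inequality follows from $\zeta>1$. ∎

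## Appendix D

*Proof of Theorem 3:* Let $z=1/M(\jmath\omega)$ be finite; the remaining frequencies follow by continuity. By (11), the affine function $\lambda\mapsto|z|^2+2\lambda\operatorname{Re}z$ is nonnegative at $\lambda_{\max}$. It is also nonnegative at $0$. Hence $|z+\lambda|\ge\lambda$ on $\Lambda$.

For $k\in J$, Cramer's rule and orthogonal diagonalization of $A_J$ give

$$
g_{J,k}(z):=\frac{\det(zI+A_{J\setminus\{k\}})}{\det(zI+A_J)}=\big[(zI+A_J)^{-1}\big]_{kk}=\sum_m\frac{c_m}{z+\nu_m},
$$

with $c_m\ge0$ and $\nu_m\in\Lambda$. Therefore $|g_{J,k}(z)|\le g_{J,k}(0)$.

Deleting the indices of $P$ one at a time in (4) writes $T_{CO}$ as $w_{CO}$ times a product of such functions. Each of the two ratios in the theorem is a single such function, multiplied by $1$ or by $\epsilon_{O-1}$, respectively. So all three attain their largest modulus at $\omega=0$. There the two ratios are at most one by (5). ∎
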